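\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath}
\usepackage[round]{natbib}

\begin{document}

\title{A reflection proof of convergence for rankings\\ from pairwise comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Newman's fast iteration for fitting the Bradley-Terry model to pairwise comparisons and give a short, self-contained proof that it converges to the maximum-likelihood estimate. The derivative of the log-likelihood is a difference of two sums of probabilities. Reflecting one of the sums about the midpoint of an update shows at once that the update raises the likelihood. The same argument covers Newman's whole one-parameter family of iterations, his version with a prior, and his version with ties, replacing five separate calculations with a single line of inequalities.
\end{abstract}

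\section{Introduction}
When players meet in pairs and each game has a winner, a standard way to rank them is to fit the model of \citet{Zermelo29} and \citet{BT52}. Player~$i$ has a score~$s_i$, or equivalently a strength $\pi_i=e^{s_i}$, and defeats player~$j$ with probability
\begin{equation}
p_{ij} = \frac{\pi_i}{\pi_i+\pi_j}.
\end{equation}
Let $w_{ij}$ count the victories of $i$ over~$j$. \citet{Newman23} proposed finding the maximum-likelihood strengths by applying the rule
\begin{equation}
\pi_i' = \frac{\sum_j w_{ij}\pi_j/(\pi_i+\pi_j)}{\sum_j w_{ji}/(\pi_i+\pi_j)}
\label{eq:newman}
\end{equation}
to one player after another, and found it to be much faster in practice than Zermelo's classical iteration. His main theorem is that this procedure converges to the maximum of the likelihood from any starting point.

Newman's proof bounds each logarithm in the log-likelihood by a tangent inequality and regroups the resulting terms until they cancel. The bounds have to be fitted to the iteration at hand, so his paper contains five such calculations: one for Eq.~\eqref{eq:newman}, two for different ranges of a parameter~$\alpha$ that generalizes it, and two for a model with ties. Uniqueness of the stationary point is quoted from earlier work.

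Here we give a proof in which there are no logarithms to bound and no terms to regroup. It rests on the observation that \emph{when one strength changes by some factor, every probability changes by a smaller factor}. This property is inherited by sums of probabilities, and it is the only thing we need to know about the numerator and denominator of an update. Consequently one argument serves for all of the iterations.

Several earlier results are close to ours. Convergence of Zermelo's iteration, along with existence and uniqueness of the maximum, is due to \citet{Zermelo29} and \citet{Ford57}. \citet{Hunter04} treated that iteration by minorization, and the compactness and concavity argument with which we finish is the standard one found there. For Eq.~\eqref{eq:newman} we know of no global proof other than Newman's. \citet{HLX26} quote his theorem and study local rates; their observation that the diagonal of the Jacobian exceeds $-1$ at the solution can be viewed as an infinitesimal counterpart of our argument. Updates that multiply a parameter by the ratio of the two parts of a derivative are also familiar in image reconstruction and matrix factorization \citep{CET99,FI11}, and related updates are used in logistic regression \citep{CSS02}. In those works monotonicity is proved with an auxiliary function. Controlling the derivatives of a logistic loss by exponentials is an idea used by \citet{Bach10}. What we contribute is the reflection argument of Section~\ref{sec:step} and the unified treatment that it allows.

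Section~\ref{sec:model} sets up the notation and Section~\ref{sec:convergence} states and proves the theorem, using nothing beyond elementary calculus. Sections~\ref{sec:family}, \ref{sec:prior}, and~\ref{sec:ties} apply the proof to the one-parameter family, to estimation with a prior, and to ties, and Section~\ref{sec:conclusions} concludes. Two degenerate situations are dealt with in an appendix.

\section{The Bradley-Terry model and Newman's iteration}
\label{sec:model}
Take $N\ge2$ players, with $w_{ij}\ge0$ and $w_{ii}=0$. The log-likelihood is
\begin{equation}
\ell(s) = \sum_{ij} w_{ij}\log p_{ij}
        = -\sum_{ij} w_{ij}\log\bigl(1+e^{s_j-s_i}\bigr),
\label{eq:ell}
\end{equation}
and its derivatives are
\begin{equation}
\frac{\partial\ell}{\partial s_i} = U_i-V_i,
\qquad\text{where}\quad
U_i = \sum_j w_{ij}p_{ji},\quad V_i = \sum_j w_{ji}p_{ij}.
\label{eq:split}
\end{equation}
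In this notation Eq.~\eqref{eq:newman} reads $\pi_i'=\pi_iU_i/V_i$, or
\begin{equation}
s_i' = s_i + \log\frac{U_i}{V_i}.
\label{eq:update}
\end{equation}

A common shift of all the scores does not affect the probabilities and commutes with the update. Like Newman, we remove this freedom with the normalization $\prod_i\pi_i=1$, that is, $\sum_i s_i=0$. A \emph{sweep} applies Eq.~\eqref{eq:update} to $i=1,\dots,N$ in turn, always using the latest scores, and then normalizes.

The network of results has an edge from $i$ to~$j$ whenever $w_{ij}>0$. We assume that it is strongly connected, meaning that any two players are joined by directed paths in both directions. Every player then has a win and a loss, so $U_i$ and $V_i$ are positive and a sweep is a continuous function of the scores.

\section{Convergence}
\label{sec:convergence}
We now prove the following theorem. \emph{If the network is strongly connected, the likelihood has exactly one normalized maximum, and repeated sweeps converge to it from any positive initial strengths.}

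\subsection{A single update}
\label{sec:step}
Hold all scores fixed except~$s_i$, and write $U(x)$, $V(x)$, and $\ell(x)$ for the values of $U_i$, $V_i$, and $\ell$ after $x$ has been added to~$s_i$. The update takes us from $x=0$ to $x=h$, where $U(0)=e^hV(0)$. We claim that $\ell(h)>\ell(0)$ unless $h=0$.

Let $x\ne0$. In any probability that involves player~$i$, the numerator is multiplied by $1$ or~$e^x$ and the denominator by a number strictly between these two. The other probabilities do not change. Thus every probability, and hence every sum of probabilities with positive coefficients, changes by a factor strictly between $e^{-|x|}$ and~$e^{|x|}$:
\begin{equation}
e^{-|x|} < \frac{U(x)}{U(0)} < e^{|x|},
\qquad
e^{-|x|} < \frac{V(x)}{V(0)} < e^{|x|}.
\label{eq:slow}
\end{equation}
Suppose that $h>0$, and compare $U$ at a point $0<x<h$ with $V$ at the mirror-image point $h-x$:
\begin{equation}
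U(x) > e^{-x}U(0) = e^{h-x}V(0) > V(h-x).
\label{eq:mirror}
\end{equation}
Reflecting $V$ does not alter its integral from $0$ to~$h$, so
\begin{equation}
\ell(h)-\ell(0) = \int_0^h \bigl[U(x)-V(x)\bigr]\,dx
                = \int_0^h \bigl[U(x)-V(h-x)\bigr]\,dx > 0.
\label{eq:gain}
\end{equation}
If $h<0$, both inequalities in~\eqref{eq:mirror} are reversed for $h<x<0$, and so is the direction of integration. The result is the same, and the claim is proved.

\subsection{Passing to the limit}
\label{sec:limit}
Let $\Phi$ denote a sweep, acting on the space of normalized scores, and let $s^{(n)}=\Phi^n(s^{(0)})$. By Section~\ref{sec:step}, $\ell(\Phi(s))>\ell(s)$ unless none of the $N$ updates moves. In that case $U_i=V_i$ for all~$i$ and $s$ is a stationary point. Three standard observations complete the proof.

First, the iterates are bounded. No term of~\eqref{eq:ell} is positive, so at every iterate
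\begin{equation}
w_{ij}(s_j-s_i) \le w_{ij}\log\bigl(1+e^{s_j-s_i}\bigr) \le -\ell(s) \le -\ell(s^{(0)}).
\label{eq:bounded}
\end{equation}
This bounds $s_j-s_i$ from above on each edge. Adding along paths bounds all differences of scores, and hence the normalized scores themselves.

Second, every limit point $\hat s$ of the iterates is stationary. The values $\ell(s^{(n)})$ are nondecreasing and, by continuity, both $\ell(\hat s)$ and $\ell(\Phi(\hat s))$ are equal to their limit.

Third, there is at most one normalized stationary point, and it is the global maximum. Indeed $-\log(1+e^y)$ is strictly concave in~$y$, and two distinct normalized score vectors differ in $s_j-s_i$ on some edge, so $\ell$ is strictly concave on the normalized space.

The iterates therefore form a bounded sequence whose only limit point is the maximum of the likelihood. This proves the theorem, including the existence of the maximum.

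\section{Related iterations}
\label{sec:family}
Section~\ref{sec:step} used only two facts about $U_i$ and~$V_i$: they are sums of probabilities with constant positive coefficients, and their difference is $\partial\ell/\partial s_i$. Both facts survive if we add one and the same sum of probabilities to each of them.

In particular, adding $\alpha\sum_j w_{ij}p_{ij}$ turns Eq.~\eqref{eq:update} into
\begin{equation}
\pi_i' = \pi_i\,\frac{\sum_j w_{ij}(\alpha p_{ij}+p_{ji})}{\sum_j(\alpha w_{ij}+w_{ji})\,p_{ij}},
\label{eq:family}
\end{equation}
which is Newman's one-parameter family and reduces to Zermelo's iteration at $\alpha=1$. So Section~\ref{sec:convergence} proves, word for word, that \emph{the theorem holds for Eq.~\eqref{eq:family} for every $\alpha\ge0$}. The range $\alpha>1$, for which Newman needs a further argument in his Appendix~A, is no different from the rest.

One can recover Newman's estimate from ours. If the two exponentials in~\eqref{eq:slow} are integrated separately they give the lower bound $U(0)(1-e^{-h})-V(0)(e^h-1)$ on the gain. For $\alpha=0$ this is the bound he obtains from tangent inequalities, and it vanishes at the update, making the step an ``equalization'' step in the sense of \citet{FI11}. The saving comes from working with the derivative, where the necessary bound can be read off for any sum of probabilities and no such function has to be constructed.

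\section{Prior on the scores}
\label{sec:prior}
Newman also considers a logistic prior, which multiplies the likelihood by $\prod_i\pi_i/(1+\pi_i)^2$. As he notes, following \citet{Whelan17}, this is the same as introducing a player~$0$ with fixed score $s_0=0$ and setting $w_{i0}=w_{0i}=1$ for all~$i$. His iteration for the posterior is Eq.~\eqref{eq:update} for this enlarged tournament, applied to $i=1,\dots,N$ with no normalization.

\emph{For any data and any positive start, this iteration converges to the unique maximum of the posterior.} To see this, apply Section~\ref{sec:convergence} with the space $s_0=0$ in place of the normalized space. The new games make $U_i$ and $V_i$ positive, bound each $|s_i|$ through~\eqref{eq:bounded}, and make $\ell$ strictly concave in $s_1,\dots,s_N$, which are exactly the variables being updated. The same holds for Eq.~\eqref{eq:family}.

\section{Ties}
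\label{sec:ties}
In the model of \citet{Davidson70} a win for $i$ over~$j$ and a tie between them have probabilities
\begin{equation}
p_{ij} = \frac{\pi_i}{D_{ij}},\qquad
q_{ij} = \frac{2\nu\sqrt{\pi_i\pi_j}}{D_{ij}},\qquad
D_{ij} = \pi_i+\pi_j+2\nu\sqrt{\pi_i\pi_j},
\end{equation}
where $\nu>0$ is an additional parameter. Let $t_{ij}=t_{ji}$ count the ties, and put $a_{ij}=w_{ij}+\frac12t_{ij}$ and $r_{ij}=p_{ij}+\frac12q_{ij}$, so that $r_{ij}+r_{ji}=1$. The log-likelihood is
\begin{equation}
\ell = \sum_{ij}a_{ij}\bigl(s_i-\log D_{ij}\bigr) + \tfrac12\log(2\nu)\sum_{ij}t_{ij}.
\label{eq:ellties}
\end{equation}
Since $\partial\log D_{ij}/\partial s_i=r_{ij}$ and $\partial\log D_{ij}/\partial\log\nu=q_{ij}$, we have
\begin{equation}
\frac{\partial\ell}{\partial s_i} = \sum_j a_{ij}r_{ji} - \sum_j a_{ji}r_{ij},
\qquad
\frac{\partial\ell}{\partial\log\nu} = \tfrac12\sum_{ij}t_{ij}(p_{ij}+p_{ji}) - \sum_{ij}w_{ij}q_{ij}.
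\label{eq:splitties}
\end{equation}
Each derivative again has the form $U-V$, with $U$ and $V$ sums of probabilities. Newman's algorithm for this model multiplies $\pi_1,\dots,\pi_N$ and then $\nu$ by the corresponding ratios~$U/V$.

\emph{If the undirected network of games is connected and the likelihood attains a maximum, then the normalized maximum is unique and the algorithm converges to it from any positive start.} The algorithm is well defined, because for each parameter $U+V>0$ and $U=V$ at the maximum, so that neither sum is empty.

Multiplying a parameter that appears in $D_{ij}$ by~$e^x$ multiplies each of its three terms by $1$, $e^{x/2}$, or~$e^x$, and both $1$ and $e^x$ occur. Thus $D_{ij}$ changes by a factor strictly between $1$ and~$e^x$, the bounds~\eqref{eq:slow} hold, and Section~\ref{sec:step} applies to all $N+1$ updates.

For Section~\ref{sec:limit} we need strict concavity and boundedness in the variables $(s,\log\nu)$. The function $\log D_{ij}$ is the logarithm of a sum of three exponentials of affine functions. It is therefore convex, and strictly so in every direction except those that shift the three exponents equally, which are those that leave $s_i-s_j$ and $\nu$ unchanged. By connectedness, \eqref{eq:ellties} is strictly concave on the normalized space. On the unit sphere about the maximum it then lies at least some $\delta>0$ below its maximum value, and by concavity it lies at least $\delta R$ below at distance $R\ge1$. Hence the iterates are bounded and the proof finishes as before.

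The existence of a maximum does have to be assumed here. It does not follow from strong connectivity with ties counted in both directions, the condition quoted in Newman's Appendix~C. For two players with one win and one tie the likelihood $p_{12}q_{12}$ is always less than~$\frac14$, but it approaches this value when $2\nu=\sqrt{\pi_1/\pi_2}\to\infty$. A similar divergence is discussed by \citet{Edwards25}.

\section{Conclusions}
\label{sec:conclusions}
We have given a short proof that Newman's iteration converges to the maximum-likelihood ranking. The essential step is the comparison~\eqref{eq:mirror}: at each point of an update, the part of the derivative that favors the move exceeds the opposing part at the mirror-image point. Because this holds however the derivative is split into two sums of probabilities, the one-parameter family, the prior, and the model with ties need no new estimate. The argument says nothing about which iteration is fastest, a question studied by \citet{Newman23} and \citet{HLX26}.

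\appendix
\section*{Appendix A: Degenerate networks and starting values}
Section~\ref{sec:convergence} assumes a strongly connected network and positive initial strengths. Neither assumption loses any generality.

Suppose only that the likelihood~\eqref{eq:ell} has a maximum, and let $S$ be the set of players reachable by directed paths from a given player, that player included. No edge leaves~$S$. Summing $U_i-V_i=0$ over $i\in S$ at the maximum, the games within $S$ cancel and we are left with $\sum_{i\in S,\,j\notin S}w_{ji}p_{ij}=0$, so no edge enters $S$ either. Every connected component is thus strongly connected. Discarding players who have no games, we can apply the theorem to each component with its own normalization.

Now suppose that some initial strengths are zero, but that the first $N$ applications of Eq.~\eqref{eq:newman} can be carried out, meaning that $\pi_i+\pi_j$ never vanishes in a term with a nonzero coefficient. Then all $N$ new strengths are positive, and the theorem applies from that point on. For if $i$ were the first player to receive the value zero, any player $j$ beaten by~$i$ would have $\pi_j=0$ and would therefore be still awaiting an update. On $j$'s turn we would have $\pi_i+\pi_j=0$, contrary to assumption.

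\end{document}
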